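\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\calL}{\mathcal L}
\newcommand{\calN}{\mathcal N}
\newcommand{\wh}{\widehat}
\newcommand{\infn}[1]{\|#1\|_{\infty}}

\begin{document}

\title[Modularized generator EDMD on arbitrary digraphs]{A short proof of the finite-data error bound for modularized generator EDMD on arbitrary digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Modularized generator Extended Dynamic Mode Decomposition (mgEDMD) learns one Koopman model for each subsystem of a network and couples these models afterwards. Guo, Schaller, Worthmann and Streif proved that, with enough data, its estimation error on a finite horizon is arbitrarily small with high probability, provided that the network is acyclic or satisfies one of three smallness conditions. We give a single short proof for all four cases. It uses the law of large numbers and one application of Gr\"onwall's inequality to the assembled model. The argument needs no graph theory and holds for every topology and every coupling strength. A few further lines give an explicit sufficient amount of data.
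\end{abstract}

\maketitle

\section{Introduction}

\noindent The Koopman generator describes a nonlinear differential equation by its linear action on observables. Extended Dynamic Mode Decomposition (EDMD; \cite{WKR}) and its generator variant (gEDMD; \cite{Klus}) approximate such linear actions on a finite dictionary by regression. The resulting error has two parts: the projection error of the dictionary, and the estimation error caused by the finite sample. For a single system, the latter is well understood. Convergence in the infinite-data limit is treated in \cite{WKR,KM,Klus}, and finite-data bounds are given in \cite{ZZ,Nuske,LLLK}. Gr\"onwall's inequality transfers these bounds to trajectories, see \cite[Corollary~13]{Nuske}.

For interconnected systems, several methods use the network structure to reduce the learning effort, e.g., \cite{SK,Tellez,NO}. We consider the modularized generator EDMD (mgEDMD) of Guo, Schaller, Worthmann and Streif~\cite{GSWS}. It treats the neighbours of a subsystem as inputs, learns a bilinear model as in \cite{POR}, and then connects the local models. The main result of \cite{GSWS} states that, given enough data, the estimation error of the connected model on $[0,T]$ is below any prescribed tolerance with any prescribed probability less than one. It is proved in four cases:\footnote{All numbers of statements in \cite{GSWS} refer to the arXiv version of August 2024.}
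\begin{enumerate}
\item acyclic digraphs (Proposition~4.2),
\item weakly interconnected systems (Proposition~4.4),
\item systems whose strong components are weakly interconnected (Proposition~4.6),
\item digraphs with vertex-disjoint cycles, each subject to a small-gain condition (Proposition~4.7).
\end{enumerate}
That proof is the only one known to us. It first bounds the maximal error of each subsystem in terms of the maximal errors of its in-neighbours. The resulting implicit system of inequalities is then solved by topological sorting, induction over strong components, and monotonicity of the inverses of M-matrices.

\subsection{Contribution}
We show that this implicit system can be avoided. It arises because the supremum over time is taken before the subsystems are connected. If they are connected first, one obtains a single quadratic differential equation whose coefficients are estimated from data. The error at time $t$ is then bounded by an integral of the errors at earlier times, and such an inequality can be solved without any smallness condition.

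The result is Theorem~\ref{thm:main}, which contains (1)--(4) and makes no assumption on the digraph or the coupling strength. Its proof consists of two short lemmas, both proved in full, and uses no result of \cite{GSWS} or \cite{Nuske}. Neither lemma is new in method. The first is the standard consistency argument for EDMD \cite{WKR,KM,Klus}. The second is the classical argument for continuous dependence of solutions on parameters, cf.\ \cite[Section~3.2]{Khalil}. Our contribution is the observation that these two suffice when applied to the assembled model.

\subsection{Organization of the article}
Sections~\ref{sec:koop} and~\ref{sec:model} recall gEDMD and mgEDMD. In Section~\ref{sec:bounds} we prove the theorem, recover the results of \cite{GSWS}, and quantify the amount of data. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains an example concerning the hypotheses and is not used in the proof.

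\subsection{Nomenclature}
We set $[1:s]=\{1,\dots,s\}$. The symbol $\|\cdot\|$ stands for the one-norm of a vector and for the induced matrix norm, i.e., the largest absolute column sum. In particular, the norm of a block diagonal matrix is the largest norm of its blocks. The Frobenius norm is $\|\cdot\|_F$. A horizon $T>0$ is fixed throughout, and $\infn{x}=\sup_{t\in[0,T]}\|x(t)\|$.

\section{Data-driven approximation of the Koopman generator}\label{sec:koop}

\noindent Let $\X\subset\R^d$ be compact with positive volume, and let $\bbE$ denote the mean with respect to the uniform distribution on $\X$. The Koopman generator of a vector field $F$ is $\calL\varphi=\langle\nabla\varphi,F\rangle$. A dictionary is a vector $\Phi=(\varphi^1,\dots,\varphi^N)^\top$ of observables that are linearly independent in $L^2(\X)$ and lie in the domain of $\calL$, so that the entries of $\calL\Phi$ belong to $L^2(\X)$ as well. The compression of $\calL$ to the span of the dictionary is represented by
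\[
 L=BC^{-1},\qquad B=\bbE\big[(\calL\Phi)\Phi^\top\big],\qquad C=\bbE\big[\Phi\Phi^\top\big].
\]
Given $m$ independent uniformly distributed points in $\X$, let $\wh B$ and $\wh C$ be the sample means of $(\calL\Phi)\Phi^\top$ and $\Phi\Phi^\top$. The gEDMD matrix is the least-squares solution\footnote{Our matrices act on the lifted state $\Phi(x)$, and their transposes act on coefficient vectors. The proof of Theorem~\ref{thm:main} is the same in either convention.}
\[
 \wh L=\wh B\,\wh C^{\dagger}.
\]

\begin{lem}\label{lem:lln}
For every $\theta>0$, we have $\bbP(\|\wh L-L\|>\theta)\to0$ as $m\to\infty$.
\end{lem}

\begin{proof}
Products of $L^2$-functions are integrable. Hence $(\wh B,\wh C)\to(B,C)$ in probability by the law of large numbers. The map $(Y,Z)\mapsto YZ^\dagger$ is continuous at $(B,C)$, because $Z^\dagger=Z^{-1}$ near the invertible matrix $C$.
\end{proof}

\section{The modularized model of an interconnected system}\label{sec:model}

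\noindent Following \cite{GSWS}, consider $s$ subsystems
\begin{equation}\label{eq:system}
 \dot x_i=f_i(x_i)+\sum_{j\in\calN_i}G_{ij}(x_i)\,x_j,\qquad x_i\in\R^{n_i},\quad i\in[1:s],
\end{equation}
with locally Lipschitz right-hand side. The sets $\calN_i\subset[1:s]\setminus\{i\}$ of in-neighbours define the digraph of the system. Put $n=\sum_i n_i$ and write $x^{(k)}$ for the $k$-th coordinate of the stacked state $x\in\R^n$. Let $J_i\subset[1:n]$ index the coordinates that belong to in-neighbours of $i$. The coupling term in \eqref{eq:system} then reads $\sum_{k\in J_i}x^{(k)}g_{ik}(x_i)$, where the $g_{ik}$ are the columns of the matrices $G_{ij}$.

Subsystem $i$ has a sampling set $\X_i$ and a dictionary $\Phi_i$ of length $N_i$ that begins with its $n_i$ coordinate maps. We apply Section~\ref{sec:koop}, with $m_i$ data points, to the vector fields $f_i$ and $f_i+g_{ik}$, $k\in J_i$. This gives the compressions $L_i^0$, $L_i^k$ and their estimates $\wh L_i^0$, $\wh L_i^k$. Different regressions may share data. For $\xi\in\R^n$, define the block diagonal matrix
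\[
 A(\xi)=\operatorname{diag}\Big(L_i^0+\sum_{k\in J_i}\xi^{(k)}\big(L_i^k-L_i^0\big)\Big)_{i\in[1:s]},
\]
and define $\wh A(\xi)$ in the same way from the estimates.

Let $z$ stack the lifted states $z_i\in\R^{N_i}$, and let $P$ select the first $n_i$ entries of each $z_i$, so that $\|P\|=1$. The \emph{compressed model} and the \emph{mgEDMD model} are
\begin{align}
 \dot z&=A(x)\,z, & x&=Pz, & z(0)&=z^0,\label{eq:compressed}\\
 \dot{\wh z}&=\wh A(\wh x)\,\wh z, & \wh x&=P\wh z, & \wh z(0)&=z^0.\label{eq:learned}
\end{align}
These are equations (4.1) and (4.2) of \cite{GSWS}, written for all subsystems at once; there, $z_i^0=\Phi_i(x_i^0)$ with $x_i^0\in\X_i$. From now on, $x$ denotes the state of \eqref{eq:compressed}. As in \cite{GSWS}, the estimation error is $\infn{x-\wh x}$.

\section{Finite-data error bounds}\label{sec:bounds}

\subsection{Error bounds for systems on arbitrary digraphs}
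With maxima over $i\in[1:s]$ and $k\in J_i\cup\{0\}$, set
\[
 \ell=\max_{i,k}\|L_i^k\|,\qquad \eta=\max_{i,k}\|\wh L_i^k-L_i^k\|.
\]

\begin{lem}\label{lem:ode}
Suppose that $z$ exists on $[0,T]$. Let $R\ge\infn{z}+1$ and
\begin{equation}\label{eq:K}
 K=TR(1+2R)\,e^{\ell(1+4R)T}.
\end{equation}
If $K\eta<1$, then $\wh z$ exists on $[0,T]$ and $\infn{\wh z-z}\le K\eta$.
\end{lem}

\begin{proof}
Put $d=\wh z-z$, and consider any interval $[0,\tau]\subset[0,T]$ on which $\wh z$ exists and $\|d\|\le1$. There, the vectors $z,\wh z,x,\wh x$ have norm at most $R$. The triangle inequality in each block gives
\begin{gather*}
 \|\wh A(\wh x)-A(\wh x)\|\le\eta(1+2R),\qquad \|A(\wh x)-A(x)\|\le2\ell\|d\|,\\
 \|A(x)\|\le\ell(1+2R).
\end{gather*}
Since
\[
 \dot d=\big(\wh A(\wh x)-A(\wh x)\big)\wh z+\big(A(\wh x)-A(x)\big)\wh z+A(x)\,d
\]
and $d(0)=0$, we obtain
\[
 \|d(t)\|\le\eta\,TR(1+2R)+\ell(1+4R)\int_0^t\|d(r)\|\,\mathrm dr,\qquad t\in[0,\tau].
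\]
Gr\"onwall's inequality yields $\|d\|\le K\eta<1$ on $[0,\tau]$. Consequently, there is no first time in $[0,T]$ at which $\|d\|=1$. Thus $\wh z$ remains bounded and therefore extends to $[0,T]$, and we may take $\tau=T$.
\end{proof}

\begin{thm}\label{thm:main}
Let \eqref{eq:system} be defined on an arbitrary digraph, and let $z$ solve \eqref{eq:compressed} on $[0,T]$. For all $\varepsilon>0$ and $\delta\in(0,1)$, there is $m_0\in\N$ with the following property. If $m_i\ge m_0$ for all $i\in[1:s]$, then, on an event of probability at least $1-\delta$, the solution of \eqref{eq:learned} exists on $[0,T]$ and
\[
 \infn{x-\wh x}\le\infn{z-\wh z}\le\varepsilon.
\]
For given $R$, the same $m_0$ and the same event serve all initial values with $\infn{z}+1\le R$.
\end{thm}

\begin{proof}
We may assume $\varepsilon<1$. Fix $R\ge\infn{z}+1$ and take $K$ from \eqref{eq:K}. As $\eta$ is a maximum of finitely many errors, Lemma~\ref{lem:lln} and a union bound give $m_0$ such that $\bbP(\eta\le\varepsilon/K)\ge1-\delta$ whenever all $m_i\ge m_0$. On this event, apply Lemma~\ref{lem:ode}.
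\end{proof}

\subsection{Error bounds in the four cases of Guo et al.}\label{subsec:compare}
The only requirement of Theorem~\ref{thm:main} is that the reference trajectory exists on $[0,T]$. We check that this adds nothing to the setting of \cite{GSWS}.

On an acyclic digraph, existence is automatic. Indeed, treat each subsystem after its in-neighbours. The equation for $z_i$ is then linear with continuous coefficients, and so it is solvable on $[0,T]$.

In the other three cases, the statements of \cite{GSWS} concern the trajectory $x$ of \eqref{eq:compressed} on $[0,T]$, and so presuppose it. Moreover, their confinement hypothesis $x_i(t)\in\X_i$ is applied to this trajectory in the first sentence of the proof of \cite[Lemma~4.1]{GSWS}. With $\alpha=\sum_i\max_{\xi\in\X_i}\|\xi\|$, this hypothesis gives $\|\dot z\|\le\ell(1+2\alpha)\|z\|$, and hence
\[
 \infn{z}\le\|z^0\|\,e^{\ell(1+2\alpha)T}.
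\]
This supplies $R$ in advance. For bounded dictionaries, one value of $R$ serves all admissible initial states. Confinement of the true solution of \eqref{eq:system} alone would not be enough: Appendix~\ref{app} shows that the estimation error can then be undefined, even under all three smallness conditions.

Thus Theorem~\ref{thm:main}, with $\delta$ replaced by $1-\delta$, yields Propositions~4.2, 4.4, 4.6 and~4.7 of \cite{GSWS}. The proof in \cite{GSWS} also assumes an a priori bound on the learned trajectory $\wh x$. Here, its existence and boundedness are conclusions.

\subsection{An explicit amount of data}
The four propositions of \cite{GSWS} assert only that $m_0$ exists. To obtain a value, we replace Lemma~\ref{lem:lln} by a variance estimate as in \cite{Nuske}. We combine it with the residual form of the normal equations, which is standard in regression \cite{HKZ} and appears for gEDMD in \cite[Lemma~3.6]{Xu}. In the notation of Section~\ref{sec:koop}, let
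\[
 U=I-\Phi\Phi^\top C^{-1},\qquad V=(\calL\Phi-L\Phi)\Phi^\top C^{-1}.
\]
Write $U_i$ and $V_i^k$ for these matrix-valued functions in the regression for $L_i^k$.

\begin{prop}\label{prop:rate}
Assume that all $U_i$ and $V_i^k$ are square integrable, as is the case for observables that are continuously differentiable near $\X_i$. For $\varepsilon\in(0,1)$, Theorem~\ref{thm:main} holds with any
\[
 m_0\ge\frac4\delta\sum_{i=1}^s\ \sum_{k\in J_i\cup\{0\}}N_i\Big(\bbE\|U_i\|_F^2+\frac{K^2}{\varepsilon^2}\,\bbE\|V_i^k\|_F^2\Big).
\]
\end{prop}

\begin{proof}
Consider one regression and omit the indices. Let $\bar U$ and $\bar V$ be the sample means of $U$ and $V$, and put $D=\wh L-L$. The normal equations $\wh L\wh C=\wh B$ give $\bar V=D\wh CC^{-1}$, that is, $D=D\bar U+\bar V$. Hence $\|D\|\le\theta$ whenever $\|\bar U\|\le1/2$ and $\|\bar V\|\le\theta/2$. Both $U$ and $V$ have mean zero, so independence gives
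\[
 \bbE\|\bar U\|^2\le N\,\bbE\|\bar U\|_F^2=\frac Nm\,\bbE\|U\|_F^2,
\]
and likewise for $V$. By Markov's inequality,
\[
 \bbP(\|D\|>\theta)\le\frac{4N}{m}\big(\bbE\|U\|_F^2+\theta^{-2}\,\bbE\|V\|_F^2\big).
\]
Taking $\theta=\varepsilon/K$ and summing over all regressions yields $\bbP(\eta>\varepsilon/K)\le\delta$, as required in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

\noindent The finite-data error bound for mgEDMD follows from the consistency of the local regressions and the continuous dependence of one quadratic differential equation on its coefficients. It holds on every digraph and on every horizon on which the compressed model has a solution. This agrees with the Van-der-Pol experiment in \cite{GSWS}, where the errors tend to decrease with more data although the small-gain condition fails.

Like \cite{GSWS}, we have not treated the projection error. The constant $K$ is a worst-case constant for the whole network. The graph structure, which is not needed for convergence, may still be useful for obtaining sharper constants for individual subsystems.

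\appendix

\section{An auxiliary example}\label{app}

\noindent We show that existence of the compressed trajectory does not follow from confinement of the true solution together with the smallness conditions of \cite{GSWS}. It must therefore be read as a hypothesis there, as we did in Subsection~\ref{subsec:compare}.

Let $T=1$, $\X_1=\X_2=[-1,1]$ and $\Phi_i(u)=u$. With $g(u)=\frac52u(1-u^2)$ and $\gamma=e^{-130}$, consider the system
\[
 \dot x_1=\tfrac14g(x_1)\,x_2,\qquad \dot x_2=20\,g(x_2)+\gamma\,g(x_2)\,x_1.
\]
The square $[-1,1]^2$ is invariant, since $g(\pm1)=0$. The orthogonal projection of $g$ onto the span of $u$ is $u$ itself. Hence $L_1^0=0$, $L_1^2=\frac14$, $L_2^0=20$ and $L_2^1=20+\gamma$. For $\{i,j\}=\{1,2\}$, the gains defined in \cite[Lemma~4.1]{GSWS} are
\[
 E_{ij}(0,\mathbf 0)=|z_i^0|\,|L_i^j-L_i^0|\exp\big(4|L_i^0|+2|L_i^j|\big).
\]
On the square they satisfy $E_{12}(0,\mathbf 0)\le\frac14e^{1/2}<\frac12$ and $E_{21}(0,\mathbf 0)\le\gamma e^{120+2\gamma}<\frac12$. The three smallness conditions ask that these gains, or their product, be uniformly less than one, so all of them hold.

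Now suppose that the compressed model
\[
 \dot z_1=\tfrac14z_1z_2,\qquad \dot z_2=20z_2+\gamma z_1z_2,\qquad z^0=(1,1)^\top,
\]
has a solution on $[0,1]$. Both components are positive. Thus $z_2(t)\ge e^{20t}$ and $\ln z_1(\frac12)\ge(e^{10}-1)/80>200$. The function $w=\frac12\sqrt{\gamma z_1z_2}$ therefore satisfies $w(\frac12)>2$. By the inequality of arithmetic and geometric means,
\[
 \dot w=\tfrac12\big(\tfrac14z_2+20+\gamma z_1\big)\,w\ge w^2.
\]
It follows that $1/w(1)\le1/w(\frac12)-\frac12<0$, a contradiction.

\end{document}
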